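# Dichotomous search with search and travel costs along an arbitrary route

Claude

*Autonomous unpublished manuscript*

**Abstract:** An object lies in one of $n$ consecutive segments of a line, according to a known distribution with entropy $H$. The line follows an arbitrary known route in a metric space, and the searcher may take shortcuts. A query at a junction reveals on which side of it the object lies. Every policy makes at least $H$ queries on average. Its mean travel is at least $R$, the mean distance from the start to the farther junction bounding the object's segment. We prove that for every route in the plane and every distribution, one policy has at most $H+4$ expected queries and $O(R)$ expected travel. In any space of finite doubling dimension $\lambda$ we determine the whole tradeoff. With $H+\rho$ expected queries, $\rho\ge4$, expected travel of order $\lambda\log(2+\lambda/\rho)R$ is sufficient on all routes and necessary on some. In contrast, a deterministic policy judged by its maximum travel needs order $\sqrt{\log n}$ on the worst route in the unit square.

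**Keywords:** Dichotomous search, travel costs, alphabetic trees, doubling dimension

## 1. Introduction

A buried cable has a single fault. A technician can test the cable at a junction between two segments and learn on which side the fault lies. Each test costs $c_Q$, and each unit of travel costs $c_T$. Hassin and Hotovely (1992) studied a straight cable with $n$ equally likely unit segments, and gave simple policies of expected cost $\frac12c_Tn+O(\sqrt n)$. A cable need not be straight, however, and the technician need not follow it. Junctions that are far apart along the cable may be close on the ground, while the junctions prescribed by bisection may be scattered over the whole region.

In abstract form, we have a linear order, which determines what a query reveals, and an unrelated metric, which determines what it costs. The same situation arises when sorted records are stored in arbitrary physical positions. Adding the least possible query cost to the cost of going directly to the object gives a lower bound, like the one with which Hassin and Hotovely begin their analysis. We ask how nearly this bound can be attained when the order, the metric and the distribution are all arbitrary.

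Section 2 states the main theorem. Section 3 constructs *near-bisection policies*, which replace each query of bisection by an almost equivalent query at a convenient place. Section 4 constructs routes on which these policies are best possible up to a constant factor in travel. Section 5 treats the minimax objective. Two auxiliary lemmas are proved in the Appendix.

Our main result is that in the plane the two objectives hardly conflict. However tangled the route, and whatever the distribution, there is a policy whose expected number of queries is within 4 of the entropy and whose expected travel is within an absolute constant factor of the direct distance. In a general metric space, a bounded factor is possible exactly when the doubling dimension $\lambda$ is finite. The best factor valid for all routes has order $\lambda$ if $\max\{4,\lambda\}$ or more extra queries are allowed, and order $\lambda\log(2+\lambda)$ if only 4 are allowed. Throughout, the route and the distribution are known and the answers are correct. Our constants are large, and we do not improve the known asymptotics for a straight line.

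The literature on dichotomous search is surveyed by Hassin and Sarid (2018). For free travel, Gilbert and Moore (1959) showed that $H+2$ expected queries suffice. Our upper bound is the counterpart of their theorem with travel. Travel along a straight line was also studied by Murakami (1976), Hu and Wachs (1987), Lipor et al. (2017) and Kearns et al. (2023). Leng and Kempe (2023) consider a different cost, depending on the distance between the query and the object.

The closest work is that of Barbosa et al. (1995) and Navarro et al. (2000), where the cost of a query depends on the position of the previous one, as in the search of a suffix array on a disk. Navarro et al. compute an optimal policy in $O(n^3)$ time, and give faster approximate methods under an independence assumption on the access costs. We know of no earlier bound for arbitrary routes, even in the unit square, that keeps the travel bounded as $n$ grows.

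Several of our tools are borrowed. Lemma 3.1 uses the exponential perturbations of Kalai and Vempala (2005), applied at every scale of a hierarchy, much as Coester and Lee (2019) apply regularization. Charging movement to the decrease of an expected maximum over nested sets follows Bubeck et al. (2020). We also use randomly shifted grids (see Arora, 1998), backtracking after a misleading answer (Feige et al., 1994), and doubling of the search radius (see Baeza-Yates et al., 1993).

**Definition 1.1.** A *route* with $n\ge2$ segments in a metric space $(M,d)$ is a sequence $x_0,\ldots,x_{n-1}$ of points, not necessarily distinct. The searcher starts at $x_0$. For $1\le i<n$, *junction* $i$ separates segments $i$ and $i+1$ and is located at $x_i$. The object lies in segment $t$ with probability $p_t>0$. A query at junction $i$ is made at $x_i$ and reveals whether $t\le i$.

**Definition 1.2.** A *policy* chooses each query as a function of the previous answers, until $t$ is determined. We denote its expected number of queries by $Q$ and its expected travel by $L$. The optimal cost is $F=\min(c_QQ+c_TL)$.

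Omitting a query whose answer is already known increases neither $Q$ nor $L$. Policies may therefore be identified with binary search trees.

**Definition 1.3.** Let $M$ have at least two points. Its *doubling dimension* is $\lambda=\log K$, where $K$ is the least integer such that every closed ball can be covered by $K$ closed balls of half the radius. If there is no such integer, $\lambda=\infty$.

Always $\lambda\ge1$, and a normed space of dimension $\nu$ has $\lambda=\Theta(\nu)$. Logarithms are to base 2, and $C,C_1,C_2,C_3,c$ are positive absolute constants. We put

$$H=\sum_t p_t\log\frac1{p_t},\qquad R=\sum_t p_tR_t,$$

where $R_t$ is the largest distance $d(x_0,x_i)$ over the junctions $i\in\{t-1,t\}$.

## 2. Bounds on the optimal cost

Two familiar policies each attend to only one of the costs. The searcher can follow the line and query every junction. This minimizes travel on a straight line, but on a winding route it may be far longer than necessary. Alternatively, he can use the tree of Gilbert and Moore (1959), which finds each segment $t$ within $\log(1/p_t)+2$ queries. This tree ignores the locations, so each of its queries may require crossing the whole region.

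**Lemma 2.1.** *Every policy satisfies $Q\ge H$ and $L\ge R$.*

**Proof.** The first inequality is the entropy bound for binary trees. For the second, only junction $i$ distinguishes segment $i$ from segment $i+1$. Hence the searcher must visit each junction bounding segment $t$. □

**Theorem 2.2.** *Let $M$ have finite doubling dimension $\lambda$, and let $\rho\ge4$.*

(i) *For every route in $M$ and every distribution there is a policy with*

$$Q\le H+\rho\qquad\text{and}\qquad L\le C\lambda\log\left(2+\frac\lambda\rho\right)R.$$

(ii) *There is a route in $M$ with $R>0$ on which, for the uniform distribution, every policy with $Q\le H+\rho$ has*

$$L\ge c\lambda\log\left(2+\frac\lambda\rho\right)R.$$

Part (i) is proved in Section 3 and part (ii) in Section 4. Taking $\rho=4$ gives the following.

**Corollary 2.3.** *If $\lambda<\infty$, then for every route, every distribution and all $c_Q,c_T\ge0$,*

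$$c_QH+c_TR\;\le\;F\;\le\;c_Q(H+4)+C\lambda\log(2+\lambda)\,c_TR.$$

For example, any cable with $n$ segments inside a square of side $D$ can be searched at expected cost $c_Q(\log n+4)+O(c_TD)$. The travel term depends neither on $n$ nor on the length of the cable.

## 3. Near-bisection policies

In this section $\lambda<\infty$. We first assume that $X=\{x_0,\ldots,x_{n-1}\}$ lies in a ball of radius 1, so that all distances in $X$ are at most 2.

The first ingredient selects a point from each subset of $X$, in such a way that the selection moves little as the subset shrinks. Its proof is in the Appendix.

**Lemma 3.1.** *There are a random linear order on $X$ and a nonrandom function $\Phi$ on the nonempty subsets of $X$, with $0\le\Phi\le C_1\lambda$, having the following property. If $z(S)$ denotes the first element of $S$, then*

$$\mathbb E\sqrt{d(z(S),z(S'))}\le\Phi(S)-\Phi(S')\qquad\text{whenever }\emptyset\ne S'\subseteq S.$$

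In particular, $\Phi$ is monotone. The square root will allow us to reach $H+O(1)$ queries.

Following Gilbert and Moore, represent segment $t$ by

$$\theta_t=p_1+\cdots+p_{t-1}+\tfrac12p_t\in(0,1).$$

For real $u$, let $i(u)$ be the number of indices $t$ with $\theta_t\le u$. A query at junction $i(u)$ reveals whether $\theta_t\le u$. We call this *testing* $u$; the test takes place at $y(u)=x_{i(u)}$. If $i(u)\in\{0,n\}$, the answer is known in advance. We then set $y(u)=x_0$ and charge for the test anyway.

The intervals of length $p_t$ centered at the points $\theta_t$ have disjoint interiors. Hence, for every real $m$ and all $a,b\ge0$,

$$\Pr\left(|\theta_t-m|\le a,\ p_t\le b\right)\le 2a+b. \tag{3.1}$$

For an interval $J$, write $z(J)$ and $\Phi(J)$ for the values of $z$ and $\Phi$ on $\{y(u):u\in J\}$. Let $B_i(m)=[m-2^{-i},m+2^{-i}]$.

Fix an integer $k\ge2$ and a shift $s\in[0,1)$. The *cells of order* $j\ge0$ are the intervals $(s+i2^{-j},s+(i+1)2^{-j}]$, $i\in\mathbb Z$. For $j\ge1$, let $G_j$ be the set of midpoints of the cells of order $j-1$. The sets $G_j$ are disjoint. For $j\ge2$, each $m\in G_j$ has a *parent* $m^*\in G_{j-1}$ with $|m-m^*|=2^{-j}$.

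For $m\in G_j$ define

$$b(m)=z(B_j(m)),\qquad \delta_h(m)=d\big(z(B_{j+k+h}(m)),\,b(m)\big)\quad(h\ge0),$$

$$f(m)=\min_{0\le h\le j}\left(\delta_h(m)+2^{-h}\right).$$

Thus $b(m)$ is the preferred location among those representing the cell around $m$. The quantity $f(m)$ balances the detour from that location against the accuracy of a test.

Take a minimizing $h$, and choose a *proxy* $g(m)\in B_{j+k+h}(m)$ with $y(g(m))=z(B_{j+k+h}(m))$. Its error $e(m)=|g(m)-m|$ and its location satisfy

$$e(m)\le2^{-j-2},\qquad e(m)\le2^{-j-k}f(m),\qquad d\big(y(g(m)),b(m)\big)\le f(m). \tag{3.2}$$

Finally, let $w(m)=d(b(m),b(m^*))$ for $j\ge2$, let $w(m)=0$ for $j=1$, and put

$$Y=\sum_{j\ge1}2^{-j}\sum_{m\in G_j\cap(-1,2)}\big(f(m)+w(m)\big).$$

**Lemma 3.2.** *The shift and the order can be chosen so that $Y\le C_2\lambda k$.*

**Proof.** We first show that, for $m\in G_j$,

$$f(m)\le2^{1-j}+4\sum_{h\ge0}2^{-h/2}\sqrt{\delta_h(m)}. \tag{3.3}$$

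Let $h$ be the largest index in $\{0,\ldots,j\}$ such that $\delta_i\le2^{-i}$ for all $1\le i\le h$. Then $f(m)\le\delta_0+2^{1-h}$. Also $\delta_0\le4\sqrt{\delta_0}$, since $\delta_0\le2$. If $h=j$, this proves (3.3). Otherwise $\delta_{h+1}>2^{-h-1}$, so $2^{1-h}\le4\cdot2^{-(h+1)/2}\sqrt{\delta_{h+1}}$, and (3.3) follows again.

Now take the order from Lemma 3.1 and an independent uniform shift. Write $\varphi_m(i)=\Phi(B_i(m))$. For fixed $s$, Lemma 3.1 gives

$$\mathbb E\sqrt{\delta_h(m)}\le\varphi_m(j)-\varphi_m(j+k+h).$$

For $j\ge2$ we have $B_j(m)\subseteq B_{j-1}(m^*)\subseteq B_{j-2}(m)$ and $w(m)\le2\sqrt{w(m)}$. Hence $\mathbb E\,w(m)\le2[\varphi_m(j-2)-\varphi_m(j)]$. Altogether, $\mathbb E[f(m)+w(m)\mid s]\le\psi_j(m)$, where

$$\psi_j(m)=2^{1-j}+4\sum_{h\ge0}2^{-h/2}\left[\varphi_m(j)-\varphi_m(j+k+h)\right]+2\left[\varphi_m(j-2)-\varphi_m(j)\right].$$

This function is defined for every real $m$ and does not depend on $s$. The sequence $\varphi_m(i)$ is nonincreasing and lies in $[0,C_1\lambda]$. The sums over $j$ therefore telescope:

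$$\sum_{j\ge1}\psi_j(m)\le2+4C_1\lambda\sum_{h\ge0}2^{-h/2}(k+h)+4C_1\lambda=O(\lambda k).$$

The set $G_j$ is a uniformly shifted lattice of spacing $2^{1-j}$. Consequently

$$\mathbb E\,Y\le\frac12\int_{-1}^2\sum_{j\ge1}\psi_j(m)\,dm=O(\lambda k).$$

Some choice of shift and order does at least as well as the mean. □

Fix such a choice. The *near-bisection policy* works in rounds and stops as soon as $t$ is determined. After round $j$ it holds a cell $(\alpha,\beta]$ of order $j$ and two *margins* $e_\alpha,e_\beta\in[0,2^{-j-2}]$, such that the answers imply

$$\alpha-e_\alpha<\theta_t\le\beta+e_\beta. \tag{3.4}$$

*Round 0.* Test $s$. Take the cell $(s-1,s]$ or $(s,s+1]$ that contains $\theta_t$, with both margins zero.

*Round $j\ge1$.* Let $m\in G_j$ be the midpoint of the current cell.

1. Test $g(m)$. Keep the left half of the cell if $\theta_t\le g(m)$, and the right half otherwise. The new end $m$ receives margin $e(m)$.
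2. If the margin of the other end exceeds $2^{-j-2}$, perform a *repair* by testing that end itself. If the answer puts $\theta_t$ on the same side as the cell, set this margin to zero. Otherwise replace the cell by its neighbor of order $j$ across that end, with both margins zero.

In the last case the old margin was at most $2^{-j-1}$, so the neighboring cell does contain $\theta_t$. Together with (3.2), this shows that (3.4) and the bounds on the margins are preserved.

**Lemma 3.3.** *The near-bisection policy satisfies*

$$Q\le H+3.6+34\cdot2^{-k}Y,\qquad L\le4+52Y.$$

**Proof.** After round $j-1$, the interval in (3.4) has length at most $3\cdot2^{-j}$. Every other point $\theta_{t'}$ is more than $p_t/2$ away from $\theta_t$. Round $j\ge1$ is therefore executed only if

$$p_t<6\cdot2^{-j}. \tag{3.5}$$

Including round 0, the number of rounds is less than $\log(1/p_t)+1+\log6<\log(1/p_t)+3.6$.

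If $m\in G_j$ serves as the midpoint in round $j$, then $|\theta_t-m|\le\frac32\cdot2^{-j}$. In particular, $m\in(-1,2)$. By (3.1) and (3.5),

$$\Pr(m\text{ serves as a midpoint})\le9\cdot2^{-j}. \tag{3.6}$$

Suppose that an end $m$ is repaired in round $j$. Then $m$ was the midpoint of an earlier round, and $e(m)>2^{-j-2}$. Just before the repair we have

$$|\theta_t-m|\le\max\{e(m),\,2^{-j}+2^{-j-2}\}\le5e(m),$$

and (3.5) gives $p_t<24e(m)$. No point is repaired twice. By (3.1) and (3.2), the expected number of repairs is thus at most

$$34\sum_{j\ge1}\ \sum_{m\in G_j\cap(-1,2)}e(m)\le34\cdot2^{-k}Y.$$

This proves the bound on $Q$.

The first two moves have total length at most 4, and so do the moves to and from each repair. Every other move goes from $y(g(m^*))$ to $y(g(m))$, where $m^*$ and $m$ are the midpoints of consecutive rounds. By (3.2), its length is at most $f(m^*)+w(m)+f(m)$. Each midpoint used is therefore charged at most $2f(m)+w(m)$. From (3.6),

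$$L\le4+136\cdot2^{-k}Y+18Y\le4+52Y.\qquad\square$$

**Theorem 3.4.** *Let $\rho\ge4$, and suppose that the route, including its starting point, lies in a ball of radius $r$. For every distribution there is a policy with*

$$Q\le H+0.95\rho,\qquad L\le C_3\lambda\log(2+\lambda/\rho)\,r.$$

**Proof.** Rescale so that $r=1$, and take

$$k=\max\left\{2,\left\lceil2\log(1360\,C_2\lambda/\rho)\right\rceil\right\}=O(\log(2+\lambda/\rho)).$$

Since $k2^{-k}\le2\cdot2^{-k/2}$, Lemma 3.2 gives $34\cdot2^{-k}Y\le\rho/20$. Also $3.6\le0.9\rho$. Now apply Lemmas 3.2 and 3.3. □

It remains to replace the radius by the mean distance $R$.

**Proof of Theorem 2.2(i).** If $R=0$, all junctions are located at $x_0$ and the Gilbert–Moore tree suffices. Otherwise let $r_a=40\cdot2^aR$ for $a=0,1,\ldots$, and search in phases.

At the start of phase $a$, the object is known to lie in an interval of segments. The junctions inside this interval that are within distance $r_a$ of $x_0$ cut it into pieces. Regard these pieces as the segments of a new line, with their conditional probabilities, and find the object's piece by Theorem 3.4. The theorem applies because the searcher's current position is also within $r_a$ of $x_0$. If there is only one piece, the phase costs nothing.

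The search is complete after any phase with $r_a\ge R_t$. Thus phase $a\ge1$ is entered only if $R_t>r_{a-1}$. By Markov's inequality, the expected number of phases is at most $1+\sum_{a\ge0}2^{-a}/40=1.05$. By the chain rule, the expected sum of the entropies of the phases is $H$. Hence

$$Q\le H+1.05\cdot0.95\rho\le H+\rho.$$

The radii of the phases entered sum to at most $r_0+4R_t$, whose expectation is $44R$. Therefore $L\le44C_3\lambda\log(2+\lambda/\rho)R$. □

## 4. Unfavorable routes

We first obtain the factor $\lambda$, which cannot be avoided with any number of queries. Call a finite set *$r$-spread* if all distances between its distinct points lie in $(r/2,2r]$.

**Lemma 4.1.** *Let $N\ge2$ be an integer with $N\le2^\lambda$, where $\lambda$ may be infinite. Then $M$ contains an $r$-spread set of $N$ points for some $r$. There is a route with $R>0$ on which, for the uniform distribution, every policy has $L\ge\frac14R\log N$.*

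**Proof.** Some ball, of radius $r$ say, cannot be covered by $N-1$ balls of radius $r/2$. A greedy choice gives $N$ points in it at mutual distances greater than $r/2$. Use them as $x_0,\ldots,x_{N-1}$. Each query requires a move longer than $r/2$, while $Q\ge\log N$ and $R\le2r$. □

**Corollary 4.2.** *There is a constant $A$ such that every route in $M$ and every distribution admit a policy with $L\le AR$ if and only if $M$ has finite doubling dimension.*

To obtain the logarithmic factor, note that a policy with $Q$ close to $H$ must nearly bisect at almost every step. We construct a route on which repeated bisection forces frequent changes of location, regardless of the interval from which it starts.

Let $q=2^{2k+8}$, and color each unit interval $[i-1,i]$ of $[0,q]$ with a color $\omega_i\in\{0,1\}$. A point $u$ has a given color if all unit intervals meeting $[u-2,u+2]$ have that color. Some points have no color.

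Given an interval $J$, bisect it repeatedly, choosing the half to be kept by a fair coin. Let $u_1,\ldots,u_{2k}$ be the successive midpoints. Let $Z(J)$ count the indices $i$, $k\le i<2k$, for which $u_i$ and $u_{i+1}$ have opposite colors. The following lemma is proved in the Appendix.

**Lemma 4.3.** *For every sufficiently large $k$ there is a coloring $\omega$ such that $\mathbb E\,Z(J)\ge2^{-13}k$ for all intervals $J\subseteq[0,q]$ with integer ends and length at least $q/16$.*

Call a query a *move* if it is made at a different point from the preceding query.

**Theorem 4.4.** *Let $k$ exceed a suitable absolute constant, let $T\ge1$ be an integer, and let $q=2^{2k+8}$. On any set of $2^T$ points there is a route with $q^T$ segments on which, for the uniform distribution, every policy makes on average at least*

$$k\left(2^{-15}T-9q^2(Q-H)\right)$$

*moves.*

**Proof.** Let $n=q^T$, and identify segment $i$ with $[i-1,i]$. For $a=0,\ldots,T$, divide $[0,n]$ into *$a$-blocks* of length $\ell_a=nq^{-a}$.

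Assign the whole point set to the 0-block. An $a$-block with $a<T$ splits its assigned set $A$ into equal halves $A^0,A^1$, and assigns $A^{\omega_i}$ to its $i$th sub-block. Here $\omega$ is the coloring of Lemma 4.3. Each segment is thereby assigned one point. Place junction $i$ at the point of segment $i$, and let $x_0$ be any point of the set.

Fix a policy, and put $\eta=1/(3q)$. A query in the current interval $I$ is *bad* if it is farther than $\eta|I|$ from the midpoint of $I$. Let $B$ be the expected number of bad queries. By the chain rule, $Q-H$ is the expected sum, over the queries made, of one minus the conditional entropy of the answer. This term is nonnegative, and for a bad query it is at least $2\eta^2$. Hence

$$2B\le9q^2(Q-H). \tag{4.1}$$

For $a=0,\ldots,T-1$, let $I_a$ be the first interval in the search whose length is at most $\ell_a/4$. Call stage $a$ *regular* if $I_a$ lies within one $a$-block and $|I_a|\ge\ell_a/16$.

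If $I_a$ does not lie within one $a$-block, the object's segment is contained in the $\ell_a/4$-neighborhood of a block boundary. This has probability at most $1/2$.

If $|I_a|<\ell_a/16$, the preceding query was made in an interval $I$ with $|I|>\ell_a/4$, and it was bad. Given this query, the probability of ending in a part shorter than $\ell_a/16$ is at most $\ell_a/(16|I|)$. Summing over all $a$ with $\ell_a<4|I|$ gives at most $\frac14(1+q^{-1}+q^{-2}+\cdots)\le1$. The expected number of stages that fail in this second way is thus at most $B$. Consequently,

$$\mathbb E[\text{number of regular stages}]\ge T/2-B. \tag{4.2}$$

Condition on the history up to $I_a$, and suppose that stage $a$ is regular. The object is then uniformly distributed in $I_a$. Measure lengths in units of $\ell_{a+1}$, so that the block containing $I_a$ becomes $[0,q]$. The *window* of the stage consists of the next $2k$ queries, cut short just after the first bad query if there is one.

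Each query of the window is made in an interval of length at most $q/4$ and at least

$$\frac q{16}\left(\tfrac12-\eta\right)^{2k}\ge16(1-4k\eta)\ge8.$$

So the search cannot end inside the window without a bad query, and the windows of different stages are disjoint.

Round the ends of $I_a$ outwards to obtain an integer interval $J$. Up to the first bad query, each answer has conditional probability within $\eta$ of $1/2$. We may therefore couple these answers with the fair coins defining $Z(J)$, with probability at most $2k\eta$ of a disagreement.

Suppose that there is neither a bad query nor a disagreement. The ends of $I_a$ and $J$ differ by less than 1. A query in an interval $I$ increases the discrepancy between the two bisection processes by at most $\eta|I|$. The lengths of these intervals sum to at most $3q$. Hence the $i$th query of the window is within $1+3q\eta=2$ of $u_i$.

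If $u_i$ and $u_{i+1}$ have opposite colors, the corresponding queries are thus located in different halves $A^0,A^1$ of the block's point set. The second of them is a move. So the window contains at least $Z(J)$ moves. Since always $Z(J)\le k$, we obtain, for large $k$,

$$\mathbb E\big[\text{moves in the window}+k\cdot\text{bad queries in the window}\big]\ge2^{-13}k-2k^2\eta\ge2^{-14}k.$$

Sum over the regular stages and use (4.2). The expected number of moves is at least

$$2^{-14}k(T/2-B)-kB\ge k\left(2^{-15}T-2B\right).$$

The theorem follows from (4.1). □

**Proof of Theorem 2.2(ii).** If $\lambda/\rho$ is below a fixed absolute constant, Lemma 4.1 with $N=2^\lambda$ suffices. Otherwise let $T=\lfloor\lambda\rfloor$, and let $k$ be the largest integer with $2^{4k+36}\rho\le T$. For large $\lambda/\rho$, this $k$ is admissible in Theorem 4.4 and $k\ge\frac18\log(2+\lambda/\rho)$. Moreover,

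$$9q^2\rho\le2^{4k+20}\rho\le2^{-16}T.$$

Apply Theorem 4.4 to an $r$-spread set of $2^T$ points, which exists by Lemma 4.1. Every policy with $Q\le H+\rho$ makes on average at least $2^{-16}kT$ moves, each longer than $r/2$. Since $0<R\le2r$, we get $L\ge2^{-18}kTR$, as required. □

## 5. Minimax policies

Murakami (1976) minimized the maximum cost over the locations of the object. If the searcher may randomize, the bound of Corollary 2.3 carries over to this objective.

**Theorem 5.1.** *Let $\lambda<\infty$ and $r=\max_id(x_0,x_i)$. There is a probability distribution on policies under which, for every $t$, the expected cost is at most*

$$c_Q(\log n+4)+C\lambda\log(2+\lambda)\,c_Tr.$$

**Proof.** Since $H\le\log n$ and $R\le r$, Corollary 2.3 gives this bound on $F$ for all positive distributions. There are finitely many search trees, so the bound extends by continuity to all distributions. Apply von Neumann's minimax theorem. □

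For deterministic policies the travel is unbounded already in the unit square.

**Theorem 5.2.** *Consider routes in the Euclidean cube $[0,1]^\nu$, and let implied constants depend on $\nu$.*

(i) *Every route with $n$ segments has a policy that, for every $t$, makes at most $3\log n$ queries and travels $O((\log n)^{1-1/\nu})$.*

(ii) *For all large $n$ there is a route with at most $n$ segments on which every deterministic policy travels $\Omega((\log n)^{1-1/\nu})$ for some $t$.*

**Proof.** (i) Let $m=\lfloor(\log n)^{1/\nu}\rfloor$. Partition the cube into $m^\nu$ subcubes of side $1/m$, and visit their centers along a path of length less than $m^{\nu-1}$.

The junctions located in the current subcube cut the current interval into pieces. Find the object's piece with a Gilbert–Moore tree, weighting each piece by its number of segments. If this reduces the number of candidate segments from $n'$ to $n''$, it takes at most $\log(n'/n'')+2$ queries. After the last subcube, no junction remains inside the interval. The total number of queries is at most $\log n+2m^\nu\le3\log n$.

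Each query requires a round trip of length at most $\sqrt\nu/m$ from a center. The travel is therefore at most $\sqrt\nu+m^{\nu-1}+3\sqrt\nu(\log n)/m$.

(ii) Let $m\ge2$ and $N=m^\nu$. Take the grid $\{0,1/m,\ldots,(m-1)/m\}^\nu$, with $x_0$ at the origin. List lexicographically all walks from $x_0$ consisting of $N-2$ steps between adjacent grid points. Each walk misses some grid point. Give each walk two consecutive segments, and place the junctions at their right ends at a point that the walk misses. There are at most $2(2\nu)^{N-2}$ segments.

An adversary records a walk, initially of length zero. Before each query, he extends it to the location of that query by a shortest grid path. As long as the recorded walk has at most $N-2$ steps, the segments belonging to its completions form an interval of at least two segments. None of them has its right end at a point of the recorded walk. The query thus has the same answer for all of them, and the adversary gives this answer.

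These intervals are nested, so the search cannot end while the recorded walk has at most $N-2$ steps. For some $t$, the searcher therefore travels at least $(N-1)/(m\sqrt\nu)$. Take $m=\lfloor(\log(n/2)/\log(2\nu))^{1/\nu}\rfloor$. □

## Appendix

**Proof of Lemma 3.1.** Using the definition of $\lambda$, construct partitions $\mathcal A_0=\{X\},\mathcal A_1,\ldots,\mathcal A_K$ as follows. Each part of $\mathcal A_l$ lies in a ball of radius $2^{-l}$, and for $l<K$ it splits into at most $2^\lambda$ parts of $\mathcal A_{l+1}$. Take $K\ge1$ large enough that the parts of $\mathcal A_K$ are singletons. Let $A_l(x)$ be the part of $\mathcal A_l$ containing $x$.

For $1\le l\le K$ and $U\in\mathcal A_l$, let $\xi_{l,U}$ be independent exponential variables with mean $\tau_l=2^{-l/4}$. Order $X$ by decreasing values of

$$P(x)=\sum_{l=1}^K\xi_{l,A_l(x)}.$$

Ties have probability zero. Put $\Phi(S)=11\,\mathbb E\max_SP$. The expected maximum of $N$ exponential variables of mean 1 is at most $1+\ln N$. Since $|\mathcal A_l|\le2^{\lambda l}$,

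$$0\le\Phi(S)\le11\sum_{l\ge1}2^{-l/4}(1+\lambda l)\le C_1\lambda.$$

Fix $\emptyset\ne S'\subseteq S$. Write $z=z(S)$, $z'=z(S')$ and $\Delta=P(z)-P(z')\ge0$. We claim that, for $l\ge1$ and $U\in\mathcal A_l$,

$$\tau_l\Pr(z\in U,\ z'\notin U)\le\mathbb E\left[\Delta\,\mathbf 1_{\{z\in U\}}\right]. \tag{A.1}$$

We may assume that $S$ meets $U$. Condition on all the variables except $\xi=\xi_{l,U}$. This fixes the numbers

$$a=\max_{S\cap U}(P-\xi),\qquad a'=\max_{S'\cap U}(P-\xi),\qquad b=\max_{S\setminus U}P,$$

where an empty maximum is $-\infty$. Let $\gamma=\max\{0,b-a\}$. Up to a null event, $z\in U$ exactly when $\xi>\gamma$. Given this event, $\zeta=\xi-\gamma$ is exponential with mean $\tau_l$. Since $b\le a+\gamma$,

$$P(z)=a+\gamma+\zeta,\qquad P(z')\le\max\{a'+\gamma+\zeta,\ a+\gamma\}.$$

Thus $\Delta\ge\min\{a-a',\zeta\}$. If also $z'\notin U$, then $a'+\gamma+\zeta\le b\le a+\gamma$, so $\zeta\le a-a'$. The claim now follows from the identity

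$$\mathbb E\min\{a-a',\zeta\}=\tau_l\Pr(\zeta\le a-a').$$

Summing (A.1) over $U$ gives $\Pr(A_l(z)\ne A_l(z'))\le2^{l/4}\,\mathbb E\Delta$. If $z$ and $z'$ are first separated at level $l$, then $d(z,z')\le2^{2-l}$. Therefore

$$\mathbb E\sqrt{d(z,z')}\le\sum_{l\ge1}2^{1-l/2}\,2^{l/4}\,\mathbb E\Delta\le11\,\mathbb E\Delta=\Phi(S)-\Phi(S').\qquad\square$$

**Proof of Lemma 4.3.** Choose the colors independently and uniformly. Fix an admissible interval $J$. The possible values of $u_1,\ldots,u_{2k}$ are at least $2^{-2k}|J|\ge16$ apart, and at least 16 away from the ends of $J$. The color of each of these points depends on at most six unit intervals, and different points depend on disjoint sets of unit intervals.

Fix $i$ with $k\le i<2k$. Call one of the $2^{i-1}$ possible values of $u_i$ *active* if it and the midpoint of the half to its left have opposite colors. These $2^{i-1}$ events are independent, and each has probability at least $2\cdot2^{-6}\cdot2^{-6}=2^{-11}$. By Chernoff's bound, the active fraction is below $2^{-12}$ with probability at most $\exp(-2^{i-15})$.

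There are at most $k(q+1)^2$ pairs $(J,i)$, and $k(q+1)^2\exp(-2^{k-15})<1$ for large $k$. Hence some coloring makes the active fraction at least $2^{-12}$ for every pair. For this coloring, $u_i$ is active and the next coin chooses the left half with probability at least $2^{-13}$. Summing over the $k$ values of $i$ proves the lemma. □
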